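\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\renewcommand{\d}{\text{\rm d}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Uad}{\mathcal U_\ell}
\newcommand{\Bc}{\overline B}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title{Existence and stability in structural shape optimization under a minimum thickness constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A common manufacturing requirement in shape optimization is that the inward normal segment of length $\ell$ issued from any boundary point should stay inside the shape. This article shows that this constraint is enough to restore the existence of optimal designs in linear elasticity, in any space dimension. The shapes are connected, they lie in a bounded domain and contain a fixed clamped region, and their optimizable boundary is traction-free. No bound is imposed on their perimeter, regularity or topology. We first recast the constraint as a contractibility property of the void, which makes sense for arbitrary open sets and is equivalent to the usual condition for smooth ones. The resulting class contains shapes cracked along open curves or surfaces. We prove that it is compact, that Korn's inequality holds uniformly on it, and that the elastic displacement depends H\"older continuously on the shape, in energy norm. Existence in this class follows for general objective functions, including under pointwise stress constraints. We also show that the homology of a shape cannot change during a continuous feasible evolution.
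\end{abstract}

\maketitle

\hrule
\tableofcontents
\vspace{-0.5cm}
\hrule
\bigskip

\section{Introduction}

\noindent Optimal design problems in structural mechanics usually have no solution. Minimizing sequences develop finer and finer patterns, and they converge to a composite material rather than to a shape \cite{allaire2002}. In computations, this shows up as a dependence of the optimized design on the mesh. Fine patterns are also difficult to manufacture, and so a lower bound is often imposed on the thickness of the members.

In the level set framework, the standard expression of this bound is due to Allaire, Jouve and Michailidis \cite{ajm}. A shape $\Omega\subset\R^d$, with outward unit normal $n$, has thickness at least $\ell$ if
\begin{equation}\label{eq.ray}
x-t\,n(x)\in\overline\Omega\quad\text{for all } x\in\partial\Omega,\ t\in[0,\ell].
\end{equation}
The numerical treatment of such constraints along normal rays is well developed \cite{ajm,fad}. Recently, Dapogny \cite[\S 5.3]{dapogny} used a functional of this type to keep an open curve from approaching itself, within a body-fitted method for optimizing open curves. That work prompts the question studied here: what does a condition along normal rays guarantee about a shape, and does it make the optimization problem solvable?

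The known existence results rest on other assumptions. A perimeter penalization is enough for mixtures of two non-degenerate materials \cite{ab}. When one phase is void, the classical theory asks for a uniform cone property \cite{chenais}, under which quantitative stability estimates are also available for scalar equations \cite{savare}. Variants use a lower bound on the reach \cite{prs} or uniform domains \cite{hinz1,hinz2}. All these conditions provide uniformly bounded extension operators. Cracks are allowed in the stability results \cite{giacomini,fornoni} for Neumann problems, provided that they are built from pieces with uniform Lipschitz-type regularity. Finally, in two dimensions it suffices to bound the number of holes, by the theorems of \v Sver\'ak \cite{sverak} for the Dirichlet problem and of Chambolle \cite{chambolle} for elasticity. Such a bound is not sufficient in three dimensions.

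Condition \eqref{eq.ray} comes with no such uniform regularity. It concerns one segment per boundary point, on one side only. It bounds neither the curvature nor the Lipschitz character of $\partial\Omega$, and it lets holes collapse to cracks, so that uniform extension operators do not exist; see Remark \ref{rem.ex}. We are not aware of an earlier existence result under this constraint.

The present article proves existence in every dimension $d\ge2$, for connected linearly elastic shapes whose optimizable boundary is traction-free. The starting point is to read \eqref{eq.ray} from the side of the void $K=\R^d\setminus\Omega$. It says that the distance to an interior point of $K$ has no critical point on $K$, in the sense of Morse theory on manifolds with boundary, at levels between $0$ and $\ell$. Hence the small balls \emph{centered in $K$} cut contractible sets out of $K$. This property involves no normal vector and it passes to the limit, so we adopt it as the definition of thickness for non-smooth shapes. We show that the resulting class is compact, that it enjoys a uniform Korn inequality, and that the displacement is a H\"older continuous function of the shape. The optimal shapes need not be smooth, and they may contain cracks, which are open objects of the kind tracked in \cite{dapogny}.

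Several classical ideas enter the proofs. Retractions onto locally contractible sets go back to Borsuk \cite{borsuk}; see \cite{petersen} for their use in Hausdorff convergence. The principle that quantitative contractibility of a set makes its complement accessible appears in \cite{nakki,semmes,vaisala}. Our operator for transferring functions between two shapes draws on the constructions of \cite{jones,krz}, and our boundary layer estimate uses the hole-filling technique of \cite{widman}.

Section \ref{sec.set} introduces thick shapes and states the main results. Section \ref{sec.geom} studies the geometry of these shapes. Section \ref{sec.state} proves the stability of the displacement and the existence theorem. Section \ref{sec.num} draws two consequences for numerical practice, about body-fitted finite elements and about penalization. Section \ref{sec.concl} lists some open questions, and Appendix \ref{app.morse} compares the two notions of thickness.

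\section{Thick shapes and main results}\label{sec.set}

\noindent This section extends the constraint \eqref{eq.ray} to non-smooth shapes, describes the mechanical setting and states the results.

\subsection{The thickness constraint for arbitrary open sets}

\noindent Throughout, $d\ge2$, $\Omega\subset\R^d$ is a bounded open set and $K=\R^d\setminus\Omega$. Open and closed balls are denoted by $B(x,r)$ and $\Bc(x,r)$. We define the \emph{depth} of a point and the \emph{boundary layer} of width $\delta$ by
$$\rho(x)=\dist(x,K),\qquad S(\delta)=\{x\in\Omega,\ \rho(x)<\delta\}.$$
The inner distance $\dist_\Omega(x,y)\in[0,\infty]$ is the infimum of the lengths of the paths joining $x$ and $y$ in $\Omega$. The objects attached to other shapes $\Omega'$, $\Omega_i$ are denoted by $K'$, $\rho'$, $K_i$, $\rho_i$, etc. Shapes are compared through the Hausdorff distance between their complements:
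$$d^H(\Omega,\Omega')=\|\rho-\rho'\|_{L^\infty(\R^d)}.$$
A set $X$ is \emph{contractible in} $Y\supset X$ if the inclusion $X\to Y$ is homotopic to a constant map.

\begin{definition}\label{def.thick}
The set $\Omega$ is \emph{$\ell$-thick} if, for all $y\in K$ and $0<r<r'<\ell$, the set $K\cap\Bc(y,r)$ is contractible in $K\cap B(y,r')$.
\end{definition}

The next result, proved in Appendix \ref{app.morse}, shows that this notion agrees with \eqref{eq.ray} on smooth shapes, and that it accommodates open curves and surfaces.

\begin{proposition}\label{prop.equiv}
\begin{enumerate}[(i)]
\item If $\Omega$ is of class $\mathcal C^1$ and satisfies \eqref{eq.ray}, then it is $\ell$-thick.
\item If $\Omega$ is $\ell$-thick and of class $\mathcal C^\infty$ near a point $x\in\partial\Omega$, then $x-tn(x)\in\overline\Omega$ for all $t\in[0,\ell]$.
\item Let $\Omega$ be $\ell$-thick, and let $\Gamma\subset\{\rho\ge\ell\}$ be a smooth compact hypersurface with boundary $\Sigma$ and outward conormal $n_\Sigma$. Set $N(x)=\R n(x)$ for $x\in\Gamma\setminus\Sigma$ and $N(x)=\R n(x)+[0,\infty)\,n_\Sigma(x)$ for $x\in\Sigma$. If $y-x\notin N(x)$ for all $x,y\in\Gamma$ with $0<|x-y|<\ell$, then $\Omega\setminus\Gamma$ is $\ell$-thick.
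\end{enumerate}
\end{proposition}

\begin{remark}\label{rem.ex}\rm
Two examples show how weak the constraint is.

(a) Remove a smooth convex hole from the middle of a large ball. Then \eqref{eq.ray} holds however flat the hole is, and the shapes may converge to a ball cracked along a disk. The norms of their $H^1$ extension operators then blow up.

(b) Let $F:\R\to[0,\e]$ be smooth, even, non-decreasing on $(-\infty,0]$, equal to $\e$ on $[-L\e,L\e]$ and supported in $[-2L\e,2L\e]$, with $\max|F'|=L\ge2$. The normal line at a point of the graph where $F'>0$ has negative slope. It leaves the strip $\R\times[0,\e]$ within a horizontal distance $L\e$, over which $F$ is non-decreasing. Thus no normal line meets the graph twice, and this bump can be added to a flat side of a large smooth convex shape without violating \eqref{eq.ray}. As $L\to\infty$ and $L\e\to0$, the normals at arbitrarily close points become almost opposite. No uniform cone property can therefore hold.
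\end{remark}

\subsection{The mechanical setting}

\noindent Let $D\subset\R^d$ be a bounded open hold-all domain, and let $\omega\subset D$ be a non-empty Lipschitz open set, which is not subject to optimization. The admissible shapes are
$$\Uad=\big\{\Omega\text{ open, connected and $\ell$-thick},\ \omega\subset\Omega\subset D\big\}.$$
They are clamped on a non-empty Borel set $\Gamma_D\subset\partial\omega$ such that, for some $c_D>0$,
\begin{equation}\label{eq.GD}
\mathcal H^{d-1}(\Gamma_D\cap B(z,r))\ge c_Dr^{d-1}\quad\text{for all } z\in\Gamma_D,\ 0<r\le1.
\end{equation}
Any Lipschitz portion of $\partial\omega$ qualifies. The Hooke's law $A(x)$ is measurable, bounded, symmetric and uniformly positive definite on symmetric matrices, for $x\in D$. Body forces $f\in L^2(D)^d$ and surface loads $g\in L^2(\partial\omega)^d$ are given, and we set
$$M=\|f\|_{L^2(D)}+\|g\|_{L^2(\partial\omega)}.$$

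Let $V(\Omega)=\{v\in H^1(\Omega)^d,\ v=0\text{ on }\Gamma_D\}$, where traces on $\partial\omega$ are taken from $\omega$, and let $e(v)=\frac12(\nabla v+\nabla v^T)$. The displacement $u_\Omega$ is the minimizer over $V(\Omega)$ of
\begin{equation}\label{eq.energy}
E_\Omega(v)=\frac12\int_\Omega Ae(v):e(v)\,\d x-\int_\Omega f\cdot v\,\d x-\int_{\partial\omega}g\cdot v\,\d s.
\end{equation}
To compare fields defined on different shapes, we denote by $\widehat v\in L^2(D)^{d+d^2}$ the pair $(v,\nabla v)$, extended by $0$ outside the shape.

\subsection{Statement of the results}

\noindent Unless stated otherwise, the positive constants $c$, $C$ and all exponents depend only on $d$, $\ell$, $D$, $\omega$, $\Gamma_D$ and the bounds on $A$. They never depend on the shapes or on the loads.

\begin{theorem}\label{th.geom}
The metric space $(\Uad,d^H)$ is compact. Moreover, there exist $C,\beta>0$ such that the following hold for all $\Omega,\Omega'\in\Uad$.
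\begin{enumerate}[(i)]
\item For all $v\in V(\Omega)$, $\|v\|_{H^1(\Omega)}\le C\|e(v)\|_{L^2(\Omega)}$. In particular, $u_\Omega$ exists, is unique, and $\|u_\Omega\|_{H^1(\Omega)}\le CM$.
\item $|\Omega\triangle\Omega'|\le C\,d^H(\Omega,\Omega')^\beta$.
\item If $d^H(\Omega,\Omega')<c_*\ell$, where $c_*>0$ depends only on $d$, then $\Omega$ and $\Omega'$ have isomorphic homology groups.
\end{enumerate}
\end{theorem}

By (iii), only finitely many homology types occur in $\Uad$, and the homology is constant along any continuous path in $\Uad$. In three dimensions, a continuous feasible evolution thus preserves the numbers of cavities and of handles. This gives a precise form to the observation in \cite{ajm} that the constraint may prevent topological changes.

\begin{theorem}\label{th.stab}
There exist $C,\alpha>0$ such that, for all $\Omega,\Omega'\in\Uad$,
$$\|\widehat{u_\Omega}-\widehat{u_{\Omega'}}\|_{L^2(D)}\le CM\,d^H(\Omega,\Omega')^\alpha.$$
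\end{theorem}

We finally consider objective functions of the form
$$J(\Omega)=\int_\Omega j(x,u_\Omega,\nabla u_\Omega)\,\d x+\int_{\partial\omega}b(x,u_\Omega)\,\d s,$$
where $j$ and $b$ are Carath\'eodory functions such that, for some non-negative $j_0\in L^1(D)$ and $b_0\in L^1(\partial\omega)$,
\begin{equation}\label{eq.growth}
j(x,u,\xi)\ge-j_0(x)-C(|u|^2+|\xi|^2),\qquad b(x,u)\ge-b_0(x)-C|u|^2.
\end{equation}
No convexity is assumed. The compliance, the volume, least-square criteria and integrals of powers of the stress are all of this form.

\begin{theorem}\label{th.exist}
The function $J:\Uad\to\R\cup\{+\infty\}$ attains its minimum on every non-empty closed subset of $\Uad$. The subsets defined by a volume constraint $|\Omega|=V_T$ or $|\Omega|\le V_T$, or by a stress constraint $|Ae(u_\Omega)|\le\sigma_T$ a.e. in $\Omega$, are closed.

If $-j$ and $-b$ also satisfy \eqref{eq.growth}, then $J$ is continuous. In this case, for any non-empty family of connected $\mathcal C^1$ shapes $\omega\subset\Omega\subset D$ satisfying \eqref{eq.ray}, every minimizing sequence has a subsequence converging to a shape $\Omega^*\in\Uad$, and $J(\Omega^*)$ is the infimum of $J$ over the family.
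\end{theorem}

\section{The geometry of thick shapes}\label{sec.geom}

\noindent This section proves Theorem \ref{th.geom}. We retract a boundary layer onto the void, and we use this retraction to show that a thick shape has no narrow passage. The numbered constants $c_0,C_0,\ldots$ depend only on $d$.

\subsection{A retraction onto the void}

\begin{lemma}\label{lem.retr}
There exist $c_0>0$ and $C_0\ge1$ such that, for any $\ell$-thick set $\Omega$, there is a continuous map $R:\{\rho<c_0\ell\}\to K$ with $|R(x)-x|\le C_0\,\rho(x)$.
\end{lemma}

\begin{proof}
Take a maximal family of points $z_i\in\Omega$ such that the balls $B(z_i,r_i/10)$ are disjoint, where $r_i=\rho(z_i)$. The balls $B_i=B(z_i,r_i/2)$ cover $\Omega$, and $r_i/2<\rho<3r_i/2$ on $B_i$. By comparing volumes, each $B_i$ meets at most $m$ of these balls, where $m$ depends only on $d$. We keep only the indices with $r_i<2c_0\ell$; the corresponding balls cover $\{0<\rho<c_0\ell\}$. Their nerve $\mathcal N$ is a locally finite simplicial complex of dimension less than $m$.

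Let $y_i\in K$ be a closest point to $z_i$. If $B_i\cap B_l\ne\emptyset$, then $r_l\le3r_i$ and $|y_i-y_l|\le6r_i$. Set $a_0=0$ and $a_k=18a_{k-1}+42$, and choose $c_0$ with $2c_0a_m<1$. We build a continuous map $F:\mathcal N\to K$, one skeleton at a time, such that
$$F(\sigma)\subset\Bc(y_i,a_kr_i)\quad\text{for each $k$-simplex $\sigma$ and each vertex $i$ of $\sigma$}.$$
The vertex $i$ is sent to $y_i$. Suppose that $F$ is known on the $(k-1)$-skeleton, and let $i$ be a vertex of a $k$-simplex $\sigma$. Then $F(\partial\sigma)\subset K\cap\Bc(y_i,r)$, where $r=(3a_{k-1}+6)r_i$ and $2r<\ell$. By Definition \ref{def.thick}, $F$ extends to $\sigma$ with values in $K\cap B(y_i,2r)$. This ball is contained in $\Bc(y_l,a_kr_l)$ for every vertex $l$ of $\sigma$, which completes the induction.

A partition of unity subordinate to the $B_i$ defines a continuous map from $\{0<\rho<c_0\ell\}$ to $\mathcal N$. Let $R$ be its composition with $F$. If the $i^{\text{th}}$ function of the partition does not vanish at $x$, then $|R(x)-x|\le(a_m+\frac32)r_i\le(2a_m+3)\rho(x)$. Hence $R$ extends continuously by the identity on $K$.
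\end{proof}

\subsection{Pushing paths away from the boundary}

\noindent We rely on Browder's theorem \cite{browder}: if $\mathcal B\subset\R^d$ is a closed ball and $F:\mathcal B\times[0,1]\to\mathcal B$ is continuous, then the set $\{(z,t),\ F(z,t)=z\}$ contains a connected subset meeting both $\mathcal B\times\{0\}$ and $\mathcal B\times\{1\}$.

\begin{lemma}\label{lem.push}
Let $\Omega$ be $\ell$-thick, $C_1=2C_0$ and $0<\delta<c_0\ell/2$.
\begin{enumerate}[(i)]
\item Every $p\in\Omega$ is joined to a point of $\{\rho>\delta\}$ by a path in $\Omega\cap B(p,2C_1\delta)$.
\item Let $\gamma:[0,1]\to\Omega$ be a path whose endpoints have depth larger than $(C_1+1)\delta$. Then these endpoints are joined by a path in $\{\rho>\delta\}$ which stays at distance less than $2C_1\delta$ from $\gamma([0,1])$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\chi:[0,\infty)\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. The map
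$$\Phi(x)=x+\chi(\rho(x)/\delta)\,(R(x)-x)$$
is well defined and continuous on $\R^d$. It moves points by at most $C_1\delta$, it is the identity on $K$, and it sends $\{\rho\le\delta\}$ into $K$. In particular,
\begin{equation}\label{eq.preim}
\Phi(x)\in\Omega\ \Longrightarrow\ \rho(x)>\delta.
\end{equation}
We apply Browder's theorem with $\mathcal B=\Bc(0,C_1\delta)$. Recall that two points of a connected subset of an open set are joined by a path in that open set.

(i) Take $F(z,t)=t\,(p+z-\Phi(p+z))$. A fixed point $z$ satisfies $p+z\in\Omega$. Indeed, $p+z\in K$ would give $z=F(z,t)=0$, whereas $p\notin K$. At $t=0$, the only fixed point is $z=0$. At $t=1$, a fixed point satisfies $\Phi(p+z)=p$, so that $\rho(p+z)>\delta$ by \eqref{eq.preim}. The image of Browder's connected set under $(z,t)\mapsto p+z$ gives the result.

(ii) Take $F(z,t)=\gamma(t)+z-\Phi(\gamma(t)+z)$. The fixed points satisfy $\Phi(\gamma(t)+z)=\gamma(t)$. By \eqref{eq.preim}, the image of Browder's set under $(z,t)\mapsto\gamma(t)+z$ is a connected subset of $\{\rho>\delta\}$. It meets the balls $\Bc(\gamma(0),C_1\delta)$ and $\Bc(\gamma(1),C_1\delta)$, which also lie in $\{\rho>\delta\}$. The union of these three sets is connected, and the result follows.
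\end{proof}

From now on, we set $c_1=c_0/5$ and $\kappa=1/(C_1+2)$.

\begin{lemma}\label{lem.chain}
Let $\Omega$ be $\ell$-thick, $0<s\le c_1\ell$ and $\Lambda>0$. Let $p,q$ be points of depth at least $s$ which are joined by a path in $\Omega\cap\Bc(p,\Lambda s)$. Then there are points $p=x_0,x_1,\ldots,x_m=q$ in $\{\rho>\kappa s\}\cap B(p,(\Lambda+2)s)$ such that $|x_{i+1}-x_i|\le\kappa s/4$, and $m$ is bounded in terms of $d$ and $\Lambda$ only. In particular, the polygonal line through these points lies in $\{\rho>\kappa s/2\}$.
\end{lemma}

\begin{proof}
Lemma \ref{lem.push} (ii) with $\delta=\kappa s$ gives a path from $p$ to $q$ in $\{\rho>\kappa s\}\cap B(p,(\Lambda+2)s)$. A maximal $(\kappa s/8)$-separated subset of this path has cardinality bounded in terms of $d$ and $\Lambda$. The open balls of radius $\kappa s/8$ around its points cover the path, which is connected. Hence there is a chain of distinct balls from $p$ to $q$ in which consecutive balls intersect. We take their centers as intermediate points.
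\end{proof}

\begin{lemma}\label{lem.john}
There exists $c_2>0$ with the following property. In an $\ell$-thick set $\Omega$, every point $p$ is the origin of a polygonal path $\gamma:[0,L]\to\Omega$, parametrized by arc length, such that
$$L\le\ell/c_2,\qquad\rho(\gamma(L))\ge c_1\ell,\qquad\rho(\gamma(t))\ge c_2t\ \text{ for all }t\in[0,L].$$
Consequently, if $\rho(p)<\delta\le c_1\ell$, then $p$ is at inner distance at most $\delta/c_2$ from a point of $\{\rho=\delta\}$.
\end{lemma}

\begin{proof}
Let $s=\rho(p)$. If $s\ge c_1\ell$, take $L=0$. Otherwise, Lemma \ref{lem.push} (i) with $\delta=2s$ gives a path in $\Omega\cap B(p,4C_1s)$ from $p$ to a point $q$ of depth exactly $2s$. By Lemma \ref{lem.chain}, $p$ and $q$ are joined by a polygonal line of length at most $C(d)s$ and depth at least $\kappa s/2$. We repeat this from $q$, until the depth reaches $c_1\ell$. The piece with index $i\ge0$ has length at most $C(d)2^is$ and depth at least $\kappa2^{i-1}s$. Summing the geometric series gives the claim.
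\end{proof}

\subsection{Proof of Theorem \ref{th.geom}}

\noindent\textit{Step 1: We prove the Sobolev and Korn inequalities.}

Let $\Omega\in\Uad$, and fix a point $x_*$ with $\rho(x_*)\ge c_1\ell$. Since $\Omega$ is connected, Lemma \ref{lem.chain} applies with $s=c_1\ell$ and $\Lambda=\operatorname{diam}(D)/s$. It joins any point of $\{\rho\ge c_1\ell\}$ to $x_*$ by a line of length at most $C$ and depth at least $\kappa s/2$. Together with Lemma \ref{lem.john}, this shows that each $p\in\Omega$ is joined to $x_*$ by a path $\gamma$, parametrized by arc length, with $\rho(\gamma(t))\ge ct$. In other words, $\Omega$ is a John domain with a uniform constant.

John domains support the Sobolev--Poincar\'e inequality \cite{bojarski} and Korn's inequality \cite{adm,drs}, with constants that depend only on $d$, the John constant and the diameter. Since $\omega\subset\Omega\subset D$, there is thus $q>2$ such that, for all $v\in H^1(\Omega)^d$,
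\begin{equation}\label{eq.sob}
\|v\|_{L^q(\Omega)}\le C\|v\|_{H^1(\Omega)},\qquad\|v-r_v\|_{H^1(\Omega)}\le C\|e(v)\|_{L^2(\Omega)},
\end{equation}
where $r_v$ is a suitable infinitesimal rigid motion. If $v\in V(\Omega)$, the trace inequality in $\omega$ gives $\|r_v\|_{L^2(\Gamma_D)}\le C\|e(v)\|_{L^2(\Omega)}$. The zero set of a non-trivial rigid motion has codimension at least $2$, so $\|\cdot\|_{L^2(\Gamma_D)}$ is a norm on the finite-dimensional space of rigid motions. Point (i) follows.
\medskip

\noindent\textit{Step 2: We estimate the volume of the boundary layers.}

Let $\delta\le c_1\ell/2$, and take a maximal $2\delta$-separated subset of $\{\rho=2\delta\}$. The balls of radius $\delta$ around its points are disjoint and contained in $S(3\delta)\setminus S(\delta)$. By Lemma \ref{lem.john}, the concentric balls of radius $(2+2/c_2)\delta$ cover $S(\delta)$. Hence $|S(\delta)|\le C(|S(3\delta)|-|S(\delta)|)$, that is, $|S(\delta)|\le\frac{C}{C+1}|S(3\delta)|$. By iteration, there is $\beta>0$ such that
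\begin{equation}\label{eq.vol}
|S(\delta)|\le C\delta^\beta\quad\text{for all }\delta>0.
\end{equation}
Point (ii) follows, because $\rho\le d^H(\Omega,\Omega')$ on $\Omega\setminus\Omega'$, and symmetrically.
\medskip

\noindent\textit{Step 3: We compare the topologies of close shapes.}

Let $d^H(\Omega,\Omega')<c_0\ell/C_0$, and let $R$, $R'$ be given by Lemma \ref{lem.retr}. Then $R'$ maps $K$ to $K'$ and $R$ maps $K'$ to $K$. The map $(x,t)\mapsto R((1-t)x+tR'(x))$ is a homotopy in $K$ from the identity to $R\circ R'$, and there is a similar one in $K'$. These maps and homotopies fix the points outside $D$. Hence the compact subsets $K\cup\{\infty\}$ and $K'\cup\{\infty\}$ of the sphere $\R^d\cup\{\infty\}$ are homotopy equivalent. They have the same \v Cech cohomology, and Alexander duality yields (iii).
\medskip

\noindent\textit{Step 4: We prove compactness.}

The open subsets of $D$ form a compact space for $d^H$, and the inclusion $\omega\subset\Omega$ passes to the limit \cite[Chap.~2]{hp}. Let $\Omega_i\in\Uad$ converge to $\Omega$. We must show that $\Omega$ is connected and $\ell$-thick.

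Let $p,q\in\Omega$ and $s=\min(c_1\ell,\rho(p)/2,\rho(q)/2)$. For large $i$, Lemma \ref{lem.chain} joins $p$ to $q$ within $\{\rho_i>\kappa s/2\}$. This set is contained in $\Omega$ once $d^H(\Omega_i,\Omega)<\kappa s/2$. Hence $\Omega$ is connected.

Now fix $y\in K$, $0<r<r'<\ell$ and a small $\e>0$. After extraction, $d^H(\Omega_i,\Omega)\le2^{-i}\e$ for all $i\ge0$. The retraction $R_{i+1}$ moves the points of $K_i$ by at most $C_02^{1-i}\e$. Therefore the limit
$$F_i=\lim_{m\to\infty}R_m\circ\cdots\circ R_{i+1}\circ R_i$$
is uniform on $\{\rho_i<c_0\ell\}$. It is a continuous map into $K$, which satisfies
$$F_i=F_{i+1}\circ R_i,\qquad|F_i(x)-x|\le C_0\,\rho_i(x)+4C_02^{-i}\e.$$
For $x\in K$, the formula $F_{i+1}((1-t)x+tR_i(x))$ defines a homotopy in $K$ from $F_{i+1}$ to $F_i$, which moves points by at most $C2^{-i}\e$. We run it on the time interval $[2^{-i-1},2^{-i}]$, for each $i\ge0$. This produces a homotopy in $K$ from the identity to $F_0=F_1\circ R_0$, which moves points by at most $C\e$.

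Choose $y_0\in K_0$ with $|y_0-y|\le\e$. The map $R_0$ sends $K\cap\Bc(y,r)$ into $K_0\cap\Bc(y_0,r+C\e)$, which is contractible in $K_0\cap B(y_0,r+2C\e)$. We compose this contraction with $F_1$ and append it to the previous homotopy. This contracts $K\cap\Bc(y,r)$ within $K\cap B(y,r+C'\e)$, with $C'$ independent of $\e$. It remains to take $C'\e<r'-r$. \qed

\section{Dependence of the displacement on the shape}\label{sec.state}

\noindent This section proves Theorems \ref{th.stab} and \ref{th.exist}. As functions cannot be extended outside a thick shape, we discard their values in a boundary layer and rebuild them from averages taken at a larger depth. The inner distance keeps the two sides of a crack apart in this process.

\subsection{Transfer of functions between two shapes}\label{sec.transfer}

\noindent We start with a Poincar\'e inequality which only involves points away from the boundary.

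\begin{lemma}\label{lem.poinc}
Let $\Omega$ be $\ell$-thick, $0<s\le c_1\ell$, $\Lambda\ge1$ and $\rho(p)\ge s$. Set
$$G=\{x\in\Omega,\ \rho(x)\ge s,\ \dist_\Omega(x,p)\le\Lambda s\},\qquad Q=\{\rho>\kappa s/2\}\cap B(p,(\Lambda+3)s).$$
For each $u\in H^1(Q)^d$, there is $a\in\R^d$ such that $\int_G|u-a|^2\,\d x\le C(d,\Lambda)\,s^2\int_Q|\nabla u|^2\,\d x$.
\end{lemma}

\begin{proof}
Let $a$ be the mean of $u$ over $B(p,\kappa s/2)$. The set $G$ is covered by at most $C(d,\Lambda)$ balls $B(q,\kappa s/2)$ with $q\in G$. For each of them, consider the chain from $p$ to $q$ given by Lemma \ref{lem.chain}. The balls $B(x_i,\kappa s/2)$ lie in $Q$, and two consecutive ones share a ball of radius $\kappa s/4$. The Poincar\'e inequality in these balls bounds the differences between consecutive means, and then $\int_{B(q,\kappa s/2)}|u-a|^2\,\d x$, as required.
\end{proof}

\begin{proposition}\label{prop.transfer}
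Let $\Omega,\Omega'\in\Uad$ and $0<\delta\le c_1\ell$, with $d^H(\Omega,\Omega')\le\kappa\delta/8$. There is a linear map $T:H^1(\Omega)^d\to H^1(\Omega')^d$ such that $Tu=u$ on $\{\rho'\ge2\delta\}$ and
$$\|Tu\|_{H^1(S'(2\delta))}\le C\|u\|_{H^1(\{\kappa\delta/8<\rho<C\delta\})}.$$
\end{proposition}

\begin{proof}
Let $(x_k)$ be a maximal $\delta$-separated subset of $\{\rho'=\delta\}$, and let $\Lambda_0=3+1/c_2$. Each $x\in S'(3\delta)$ is at inner distance at most $\Lambda_0\delta$ from some $x_k$ in $\Omega'$. Indeed, we first reach $\{\rho'=\delta\}$, by Lemma \ref{lem.john} if $\rho'(x)<\delta$, and by moving towards a closest point of $K'$ otherwise. We are then in one of the balls $B(x_k,\delta)\subset\Omega'$. On $S'(3\delta)$, define
$$\theta_k=\big[2\Lambda_0\delta-\dist_{\Omega'}(\cdot,x_k)\big]_+,\qquad\psi_k=\frac{\theta_k}{\sum_l\theta_l}.$$
The functions $\theta_k$ are locally $1$-Lipschitz, their sum is at least $\Lambda_0\delta$, and at most $C$ of them are non-zero at any point. Hence $|\nabla\psi_k|\le C/\delta$. Let $\zeta=\min(1,[\rho'/\delta-1]_+)$, let $a_k$ be the mean of $u$ over $B(x_k,\delta/2)\subset\Omega$, and set
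\begin{equation}\label{eq.T}
Tu=\zeta u+(1-\zeta)\sum_k\psi_ka_k.
\end{equation}
The function $\zeta$ has compact support in $\Omega\cap\Omega'$ and equals $1$ on $\{\rho'\ge2\delta\}$. Hence $Tu\in H^1(\Omega')^d$, and $Tu=u$ on this last set.

The patches $P_k=\{\theta_k>0\}\cap S'(2\delta)$ cover $S'(2\delta)$. Let $G_k\subset Q_k$ be the sets of Lemma \ref{lem.poinc} for the shape $\Omega'$, with $p=x_k$, $s=\delta/2$ and $\Lambda=10\Lambda_0$. The sets $Q_k$ have bounded overlap and lie in $\{\kappa\delta/8<\rho<C\delta\}$. We write $l\sim k$ when $B(x_l,\delta/2)\subset G_k$. This holds whenever $P_l$ meets $P_k$, and for at most $C$ indices $l$. Lemma \ref{lem.poinc} gives
\begin{equation}\label{eq.local}
\delta^{-2}\int_{G_k}|u-a_k|^2\,\d x+\delta^{d-2}\sum_{l\sim k}|a_l-a_k|^2\le C\int_{Q_k}|\nabla u|^2\,\d x.
\end{equation}
Moreover, $P_k\cap\{\rho'\ge\delta\}\subset G_k$, $|P_k|\le C\delta^d$ and $\delta^d|a_k|^2\le C\int_{Q_k}|u|^2\,\d x$. On $P_k$, we have
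$$Tu-a_k=\zeta(u-a_k)+(1-\zeta)\sum_{l\sim k}\psi_l\,(a_l-a_k).$$
It follows that $\|Tu\|_{H^1(P_k)}\le C\|u\|_{H^1(Q_k)}$. We conclude by summing the squares over $k$.
\end{proof}

\subsection{The energy contained in a boundary layer}

\noindent The next estimate replaces the boundary regularity theory, which is not available for thick shapes.

\begin{proposition}\label{prop.layer}
There exist $C,\eta>0$ such that $\|u_\Omega\|_{H^1(S(\delta))}\le CM\delta^\eta$ for all $\Omega\in\Uad$ and $\delta>0$.
\end{proposition}

\begin{proof}
Write $u=u_\Omega$ and $m(\delta)=\|u\|^2_{H^1(S(\delta))}$. Since $m\le CM^2$, we may assume that $\delta$ is smaller than a fixed constant. We use the construction of Proposition \ref{prop.transfer} with $\Omega'=\Omega$.
\medskip

\noindent\textit{Step 1: We adapt the operator $T$ to the boundary condition.}

Call the index $k$ \emph{clamped} if the closure of $P_k\cap\omega$ meets $\Gamma_D$. Let $a_k^0=0$ for clamped indices and $a_k^0=a_k$ otherwise. Let $T^0u$ be given by \eqref{eq.T}, with $a_k^0$ in place of $a_k$. If $k$ is not clamped, then $(1-\zeta)\psi_k$ vanishes in $\omega$ near each point of $\Gamma_D$. Hence $T^0u\in V(\Omega)$.

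Let $k$ be clamped, let $z\in\Gamma_D\cap\overline{P_k\cap\omega}$, and let $\tau\in(0,\frac12)$ be a parameter. Below, only the constants $C_\tau$ depend on $\tau$. Near $z$, the set $\omega$ lies above a Lipschitz graph, in some unit direction $\nu$. Consider
$$Z=\{z'+t\nu,\ z'\in\Gamma_D\cap B(z,\delta),\ \tau\delta<t<2\tau\delta\}\subset\omega.$$
By \eqref{eq.GD}, $|Z|\ge c\tau\delta^d$. Since $u=0$ on $\Gamma_D$, integration along $\nu$ yields
$$\int_Z|u|^2\,\d x\le C(\tau\delta)^2\int_{\omega\cap B(z,2\delta)}|\nabla u|^2\,\d x.$$
As $\omega\subset\Omega$ is Lipschitz, the points of $Z$ have depth at least $s=c\tau\delta$, where we take $c\le1$. They are also joined to $P_k$ by paths in $\omega$ of length at most $C\delta$. We may thus apply Lemma \ref{lem.poinc} with this $s$, $p=x_k$ and $\Lambda=C/\tau$, and the set $G$ contains $Z\cup B(x_k,\delta/2)$. We compare the constant $a$ of that lemma with $u$ on $Z$, and with $a_k$ on $B(x_k,\delta/2)$. This gives
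$$\delta^{d-2}|a_k|^2\le C\tau\int_{\Omega\cap B(x_k,C\delta)}|\nabla u|^2\,\d x+C_\tau\int_{\{\rho>c\tau\delta\}\cap B(x_k,C\delta)}|\nabla u|^2\,\d x.$$
The balls $B(x_k,C\delta)$ have bounded overlap, so that
\begin{equation}\label{eq.clamp}
\sum_{k\text{ clamped}}\delta^{d-2}|a_k|^2\le C\tau\,m(C\delta)+C_\tau\big(m(C\delta)-m(c\tau\delta)\big).
\end{equation}
The left-hand side controls $\|Tu-T^0u\|^2_{H^1(\Omega)}$. By Proposition \ref{prop.transfer}, after adjusting the constants,
\begin{equation}\label{eq.T0}
\|T^0u\|^2_{H^1(S(2\delta))}\le C\tau\,m(C\delta)+C_\tau\big(m(C\delta)-m(c\tau\delta)\big).
\end{equation}

\noindent\textit{Step 2: We test the equation with $w=u-T^0u$.}

The field $w\in V(\Omega)$ vanishes outside $S(2\delta)$. By H\"older's inequality, \eqref{eq.sob} and \eqref{eq.vol},
$$\|w\|_{L^2(\Omega)}\le C\delta^{2\mu}\|w\|_{H^1(\Omega)},\quad\text{where }2\mu=\beta\Big(\frac12-\frac1q\Big)>0.$$
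We also have the trace inequality $\|w\|^2_{L^2(\partial\omega)}\le C\|w\|_{L^2(\omega)}\|w\|_{H^1(\omega)}$. The optimality condition for \eqref{eq.energy} reads
$$\int_\Omega Ae(w):e(w)\,\d x=\int_\Omega f\cdot w\,\d x+\int_{\partial\omega}g\cdot w\,\d s-\int_{S(2\delta)}Ae(T^0u):e(w)\,\d x.$$
By Theorem \ref{th.geom} (i), we infer that $\|w\|_{H^1(\Omega)}\le CM\delta^\mu+C\|T^0u\|_{H^1(S(2\delta))}$.
\medskip

\noindent\textit{Step 3: We iterate.}

Since $u=w+T^0u$, Step 2 and \eqref{eq.T0} give
$$m(c\tau\delta)\le m(2\delta)\le C'\tau\,m(C\delta)+C_\tau\big(m(C\delta)-m(c\tau\delta)\big)+CM^2\delta^{2\mu},$$
where $C'$ does not depend on $\tau$. We fix $\tau$ with $C'\tau\le\frac12$ and add $C_\tau\,m(c\tau\delta)$ to both sides:
$$m(c\tau\delta)\le\frac{C_\tau+\frac12}{C_\tau+1}\,m(C\delta)+CM^2\delta^{2\mu}.$$
Thus $m(\lambda r)\le\vartheta\,m(r)+CM^2r^{2\mu}$ for all $r\le r_0$, with fixed $r_0>0$ and $\lambda,\vartheta\in(0,1)$. Choose $\eta\in(0,\mu)$ with $\lambda^{2\eta}>\vartheta$. By induction, $m(\lambda^ir_0)\le CM^2\lambda^{2\eta i}$ for all $i\ge0$. The result follows since $m$ is non-decreasing.
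\end{proof}

\subsection{Proof of the stability and existence theorems}

\begin{proof}[Proof of Theorem \ref{th.stab}]
Let $u=u_\Omega$, $u'=u_{\Omega'}$ and $\delta=8\,d^H(\Omega,\Omega')/\kappa$. By Theorem \ref{th.geom} (i), we may assume that $0<\delta\le c_1\ell$. The fields $Tu$ and $u$ agree on $\{\rho'\ge2\delta\}$, and the rest of $\Omega$ lies in $S(3\delta)$. Propositions \ref{prop.transfer} and \ref{prop.layer} therefore give
$$\|\widehat{Tu}-\widehat u\|_{L^2(D)}\le C\|u\|_{H^1(S(C\delta))}\le CM\delta^\eta.$$
Let $\mathcal E:H^1(\omega)^d\to H^1(\R^d)^d$ be a bounded extension operator for the fixed set $\omega$, and define $v=Tu-\mathcal E\big((Tu-u)|_\omega\big)$ on $\Omega'$. Then $v=u$ on $\omega$, so that $v\in V(\Omega')$, and $\|\widehat v-\widehat u\|_{L^2(D)}\le CM\delta^\eta$. Hence
$$E_{\Omega'}(u')\le E_{\Omega'}(v)\le E_\Omega(u)+CM^2\delta^\eta.$$
Exchanging the roles of the shapes, we also have $E_\Omega(u)\le E_{\Omega'}(u')+CM^2\delta^\eta$. By Korn's inequality and the minimality of $u'$,
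$$c\,\|v-u'\|^2_{H^1(\Omega')}\le E_{\Omega'}(v)-E_{\Omega'}(u')\le CM^2\delta^\eta.$$
The triangle inequality gives the result, with $\alpha=\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th.exist}]
Let $\Omega_i\to\Omega$ in $\Uad$. By Theorems \ref{th.geom} and \ref{th.stab}, $\mathbf 1_{\Omega_i}\to\mathbf 1_\Omega$ in $L^1(D)$ and $\widehat{u_{\Omega_i}}\to\widehat{u_\Omega}$ in $L^2(D)$. In particular, $u_{\Omega_i}\to u_\Omega$ in $H^1(\omega)^d$, and so in $L^2(\partial\omega)^d$. Any subsequence has a further subsequence along which these convergences hold almost everywhere. This shows that the volume and stress constraints are closed.

We apply Fatou's lemma to the non-negative functions $\mathbf 1_{\Omega_i}\,j(\cdot,\widehat{u_{\Omega_i}})+j_0+C|\widehat{u_{\Omega_i}}|^2$, and we treat the boundary term in the same way. This gives $J(\Omega)\le\liminf J(\Omega_i)$. When the same argument applies to $-J$, the function $J$ is continuous. All the claims now follow from the compactness of $\Uad$ and Proposition \ref{prop.equiv} (i).
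\end{proof}

\begin{remark}\rm
The proofs of Theorem \ref{th.geom} (i)--(iii) and Theorem \ref{th.stab} use thickness only through Lemma \ref{lem.retr}. They remain valid if $K\cap\Bc(y,r)$ is merely contractible in $K\cap B(y,Lr)$ for all $y\in K$ and $r<\ell/L$, for some fixed $L>1$. The constants then depend on $L$ as well.
\end{remark}

\section{Two consequences for numerical practice}\label{sec.num}

\noindent We first show that body-fitted finite elements converge uniformly over thick shapes. We then show that the usual penalization is no substitute for the exact constraint.

\subsection{A uniform error estimate on body-fitted meshes}

\noindent An optimization algorithm may exploit discretization errors which are not small uniformly over the admissible shapes. The next result rules this out, whatever the number of faces and corners.

\begin{proposition}\label{prop.fem}
Assume that $A$ is constant, and that $\Gamma_D$ and the support of $g$ lie in $\partial D$. Let $\Omega\in\Uad$ be a Lipschitz polyhedron, equipped with a conforming simplicial mesh in which $\Gamma_D$ is a union of boundary faces. Suppose that the elements have diameter at most $h$ and a ratio of diameter to inradius at most $\sigma$. Then the continuous piecewise affine Galerkin approximation $u_h$ of $u_\Omega$ satisfies
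$$\|u_\Omega-u_h\|_{H^1(\Omega)}\le CMh^{\alpha},$$
where $\alpha$ is the exponent of Theorem \ref{th.stab} and $C$ may also depend on $\sigma$.
\end{proposition}

\begin{proof}
We may assume that $h$ is small. Set $\delta=\sqrt h$, and keep the notation of the proof of Proposition \ref{prop.layer}. Let $\widetilde u$ be the convolution of $u$ with a standard mollifier supported in $B(0,h)$, and let
$$v=\zeta\widetilde u+(1-\zeta)\sum_k\psi_ka^0_k.$$
This field is Lipschitz on $\overline\Omega$ and vanishes on $\Gamma_D$. Its nodal interpolant $I_hv$ thus belongs to $V(\Omega)$. By C\'ea's lemma and Theorem \ref{th.geom} (i), it is enough to estimate $u-I_hv$.

Under our assumptions, $-\operatorname{div}(Ae(u))=f$ in $\Omega$, and interior regularity gives $\|u\|_{H^2(\{\rho>\delta\})}\le CM/\delta$. On an element $\mathsf T\subset\{\rho\ge2\delta\}$, we have $v=\widetilde u$, and $\sup_{\mathsf T}|\nabla^2\widetilde u|^2\le Ch^{-d}\int_{B(x,2h)}|\nabla^2u|^2$ for every $x\in\mathsf T$. The usual mollification and interpolation estimates then bound the $H^1$ norm of $u-I_hv$ on the union of these elements by $CMh/\delta$.

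Any other element $\mathsf T$ meets some patch $P_k$ and lies in $\{\rho<3\delta\}$. Only the indices $l\sim k$ contribute to $v$ on $\mathsf T$. Moreover, $B(x',h)\subset G_k$ for all $x'\in\mathsf T$ with $\rho(x')\ge\delta$. Hence, for every $x\in\mathsf T$,
$$\|v\|^2_{W^{1,\infty}(\mathsf T)}\le C|a_k|^2+\frac C{\delta^2}\sum_{l\sim k}|a_l^0-a_k|^2+\frac C{h^d}\int_{B(x,2h)\cap G_k}\Big(|\nabla u|^2+\frac{|u-a_k|^2}{\delta^2}\Big).$$
By shape regularity, $I_hv$ obeys the same bound. We integrate over $x\in\mathsf T$ and sum over these elements; those attached to a given $k$ have total volume at most $C\delta^d$. By \eqref{eq.local}, and \eqref{eq.clamp} with $\tau=\frac14$, the squared $H^1$ norm of $I_hv$ on their union is at most $C\,m(C\delta)$. The same is true of $u$. Proposition \ref{prop.layer} now gives $\|u-I_hv\|_{H^1(\Omega)}\le CM(h/\delta+\delta^\eta)$. This is the result, since we may take $\eta\le1$.
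\end{proof}

\subsection{The limits of penalization}

\noindent In \cite{ajm}, the constraint \eqref{eq.ray} is written as $P(\Omega)=0$, where
$$P(\Omega)=\int_{\partial\Omega}\int_0^\ell\dist(x-tn(x),\Omega)^2\,\d t\,\d s(x).$$
In dimension $d\ge3$, a small value of $P$ does not exclude thin members.

\begin{proposition}
Let $d\ge3$ and $f=0$. Let $\Omega\supset\omega$ be any smooth connected shape whose closed $\ell$-neighborhood lies in $D$. There exist smooth connected shapes $\Omega\subset\Omega_i\subset D$, whose compliance does not exceed that of $\Omega$, such that $|\Omega_i|\to|\Omega|$ and $P(\Omega_i)\to0$.
\end{proposition}

\begin{proof}
Choose a finite $\e$-dense subset of $\{0<\dist(\cdot,\Omega)\le\ell\}$, and join each of its points to a closest point of $\partial\Omega$. These segments are normal to $\partial\Omega$, and any two of them are disjoint or nested. We attach to $\Omega$ a smooth spike of radius $r$ along each maximal segment. As $r\to0$, the added volume tends to $0$. The new part of the boundary has area $O(r^{d-2})$, so its contribution to $P$ tends to $0$ as well. The contribution of the old part is at most $\ell\e^2\,\mathcal H^{d-1}(\partial\Omega)$. We let $r\to0$ and then $\e\to0$. Finally, the compliance equals $-2\min E_\Omega$, which cannot increase when material is added and $f=0$.
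\end{proof}

Consider then the minimization of a weighted sum of the compliance, the volume and $P$. However large the fixed weight of $P$, the infimum is no larger than the unpenalized cost of any such $\Omega$, whether or not it satisfies \eqref{eq.ray}.

\section{Conclusion and perspectives}\label{sec.concl}

\noindent We have shown that the minimum thickness constraint along normal rays, extended to non-smooth shapes by Definition \ref{def.thick}, gives existence and stability for linearly elastic structures with a traction-free optimizable boundary. The mechanism is topological: the void is contractible at all scales below $\ell$, and this forbids narrow passages in the material.

Several questions are left open. We do not know whether smooth shapes are dense in $\Uad$. The minimum over $\Uad$ could therefore be smaller than the infimum over smooth thick shapes, although Theorem \ref{th.exist} shows that both values are attained in $\Uad$ when $J$ is continuous. We do not know either whether \eqref{eq.vol} holds with $\beta=1$, which would bound the perimeter in terms of the thickness. Finally, holes may collapse to cracks along a minimizing sequence. It would be natural to let an algorithm follow this degeneration, by coupling the evolution of a bulk shape with the tracking of open curves proposed in \cite{dapogny}.

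\appendix
\section{Comparison of the two notions of thickness}\label{app.morse}

\noindent This appendix contains the proof of Proposition \ref{prop.equiv}.
\medskip

\noindent\textit{Proof of (i).}
Let first $y\notin\overline\Omega$ and $r<\ell$. Choose $r_0\in(0,r)$ with $\Bc(y,r_0)\cap\overline\Omega=\emptyset$, and let $Z=\{x\in K,\ r_0\le|x-y|\le r\}$. For $x\in Z$, set $\xi(x)=(y-x)/|y-x|$. If $x\in Z\cap\partial\Omega$, then \eqref{eq.ray} implies $\xi(x)\ne-n(x)$. The vector $\xi(x)+n(x)$ thus has a positive inner product with both $\xi(x)$ and $n(x)$. These conditions are open and convex. A partition of unity therefore gives a smooth, compactly supported vector field $X$ with
$$X\cdot\xi>0\text{ on }Z,\qquad X\cdot n>0\text{ on }Z\cap\partial\Omega.$$
A trajectory of $X$ starting in $Z$ cannot leave $Z$ through $\partial\Omega$ or through the outer sphere. It reaches the inner sphere transversally, at a finite time which depends continuously on the starting point. Hence $K\cap\Bc(y,r)$ deformation retracts onto $\Bc(y,r_0)$, and it is contractible.

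Now let $y\in\partial\Omega$ and $r<r'<\ell$. Pick $y'\notin\overline\Omega$ with $|y-y'|=\e<(r'-r)/2$. The contractible set $K\cap\Bc(y',r+\e)$ contains $K\cap\Bc(y,r)$ and lies in $B(y,r')$. \qed
\medskip

\noindent\textit{Proof of (ii).}
Suppose that $y=x-tn(x)\notin\overline\Omega$ for some $t\in(0,\ell]$. The point $x$ is critical for the restriction of $\varphi=|\cdot-y|$ to $\partial\Omega$, and it is degenerate for at most $d-1$ values of $t$. After perturbing $t$, we may assume that it is non-degenerate, of index $k$, and that $t<\ell$.

The gradient $\nabla\varphi(x)=n(x)$ points into $K$. Let $\pi$ be the local projection onto $\partial\Omega$. We apply the Morse lemma on $\partial\Omega$ and take $s=\varphi-\varphi\circ\pi$ as the last coordinate. This gives a chart $(a,a',s)\in\R^k\times\R^{d-1-k}\times\R$ centered at $x$, which does not contain $y$, and in which
$$K=\{s\ge0\},\qquad\varphi=t-|a|^2+|a'|^2+s.$$
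Let $\e>0$ be small, with $t+\e^2<\ell$, and let $Y=K\cap B(y,t+\e^2)$. The points of $Y$ in the chart with $|a|\le\e$ satisfy $|a'|^2+s<2\e^2$, so they stay away from the boundary of the chart. If $k=0$, then $x$ and $y$ lie in different components of $Y$, which contradicts Definition \ref{def.thick}.

If $k\ge1$, identify the sphere $\mathbb S^k$ with $\R^k$ in which $\{|a|\ge\e\}$ is collapsed to a base point. Define $\Pi:Y\to\mathbb S^k$ as the class of $a$ inside the chart, and as the base point outside. This map is continuous, and it is constant on $K\cap B(y,t-\e^2)$. The boundary of the disk $\{|a|\le2\e,\ a'=0,\ s=0\}$ lies in $K\cap\Bc(y,t-4\e^2)$. By thickness, it bounds a singular disk in $K\cap B(y,t-\e^2)$. Gluing the two disks gives a map $\mathbb S^k\to K\cap\Bc(y,t)$ whose composition with $\Pi$ has degree $\pm1$. This is impossible, since $K\cap\Bc(y,t)$ is contractible in $Y$. \qed
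\medskip

\noindent\textit{Proof of (iii).}
A ball of radius less than $\ell$ centered in one of the sets $K$, $\Gamma$ does not meet the other. It is thus enough to consider $\Gamma\cap\Bc(y,r)$ for $y\in\Gamma$ and $r<r'<\ell$. Let $x\ne y$ belong to this set. By assumption, the tangential component of $y-x$ at $x$ is non-zero. Its direction $\xi(x)$ differs from $n_\Sigma(x)$ when $x\in\Sigma$.

We patch together the vectors $\xi$ on $\Gamma\setminus\Sigma$ and $\xi-n_\Sigma$ on $\Sigma$, as in (i). For any $r_0\in(0,r)$, this gives a smooth tangent field on $\{x\in\Gamma,\ r_0\le|x-y|\le r\}$ which decreases the distance to $y$ and points inward along $\Sigma$. Its flow deforms $\Gamma\cap\Bc(y,r)$ into $\Gamma\cap\Bc(y,r_0)$. For small $r_0$, this last set is contractible in $\Gamma\cap B(y,r')$, because $\Gamma$ is a manifold with boundary. \qed

\begin{thebibliography}{99}

\bibitem{adm} G. Acosta, R. G. Dur\'an and M. A. Muschietti, \emph{Solutions of the divergence operator on John domains}, Adv. Math., 206 (2006), pp.~373--401.

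\bibitem{allaire2002} G. Allaire, \emph{Shape optimization by the homogenization method}, Springer, 2002.

\bibitem{ajm} G. Allaire, F. Jouve and G. Michailidis, \emph{Thickness control in structural optimization via a level set method}, Struct. Multidiscip. Optim., 53 (2016), pp.~1349--1382.

\bibitem{ab} L. Ambrosio and G. Buttazzo, \emph{An optimal design problem with perimeter penalization}, Calc. Var. Partial Differential Equations, 1 (1993), pp.~55--69.

\bibitem{bojarski} B. Bojarski, \emph{Remarks on Sobolev imbedding inequalities}, in Complex analysis, Joensuu 1987, Lecture Notes in Math. 1351, Springer, 1988, pp.~52--68.

\bibitem{borsuk} K. Borsuk, \emph{Theory of retracts}, PWN, Warsaw, 1967.

\bibitem{browder} F. E. Browder, \emph{On continuity of fixed points under deformations of continuous mappings}, Summa Brasil. Math., 4 (1960), pp.~183--191.

\bibitem{chambolle} A. Chambolle, \emph{A density result in two-dimensional linearized elasticity, and applications}, Arch. Ration. Mech. Anal., 167 (2003), pp.~211--233.

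\bibitem{chenais} D. Chenais, \emph{On the existence of a solution in a domain identification problem}, J. Math. Anal. Appl., 52 (1975), pp.~189--219.

\bibitem{dapogny} C. Dapogny, \emph{Body-fitted tracking of 2d open curves with a level set based mesh evolution method}, arXiv:2607.12116, 2026.

\bibitem{drs} L. Diening, M. R\r{u}\v{z}i\v{c}ka and K. Schumacher, \emph{A decomposition technique for John domains}, Ann. Acad. Sci. Fenn. Math., 35 (2010), pp.~87--114.

\bibitem{fad} F. Feppon, G. Allaire and C. Dapogny, \emph{A variational formulation for computing shape derivatives of geometric constraints along rays}, ESAIM Math. Model. Numer. Anal., 54 (2020), pp.~181--228.

\bibitem{fornoni} M. Fornoni and L. Rondi, \emph{Mosco convergence of Sobolev spaces and Sobolev inequalities for nonsmooth domains}, arXiv:2203.04004, 2022.

\bibitem{giacomini} A. Giacomini, \emph{A stability result for Neumann problems in dimension $N\ge3$}, J. Convex Anal., 11 (2004), pp.~41--58.

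\bibitem{hp} A. Henrot and M. Pierre, \emph{Shape variation and optimization}, European Mathematical Society, 2018.

\bibitem{hinz1} M. Hinz, F. Magoul\`es, A. Rozanova-Pierrat, M. Rynkovskaya and A. Teplyaev, \emph{On the existence of optimal shapes in architecture}, arXiv:2010.01832, 2020.

\bibitem{hinz2} M. Hinz, A. Rozanova-Pierrat and A. Teplyaev, \emph{Boundary value problems on non-Lipschitz uniform domains: stability, compactness and the existence of optimal shapes}, arXiv:2111.01280, 2021.

\bibitem{jones} P. W. Jones, \emph{Quasiconformal mappings and extendability of functions in Sobolev spaces}, Acta Math., 147 (1981), pp.~71--88.

\bibitem{krz} P. Koskela, T. Rajala and Y. R.-Y. Zhang, \emph{A density problem for Sobolev spaces on Gromov hyperbolic domains}, Nonlinear Anal., 154 (2017), pp.~189--209.

\bibitem{nakki} R. N\"akki and J. V\"ais\"al\"a, \emph{John disks}, Exposition. Math., 9 (1991), pp.~3--43.

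\bibitem{petersen} P. Petersen, \emph{A finiteness theorem for metric spaces}, J. Differential Geom., 31 (1990), pp.~387--395.

\bibitem{prs} Y. Privat, R. Robin and M. Sigalotti, \emph{Existence of surfaces optimizing geometric and PDE shape functionals under reach constraint}, arXiv:2206.04357, 2022.

\bibitem{savare} G. Savar\'e and G. Schimperna, \emph{Domain perturbations and estimates for the solutions of second order elliptic equations}, J. Math. Pures Appl., 81 (2002), pp.~1071--1112.

\bibitem{semmes} S. Semmes, \emph{Finding curves on general spaces through quantitative topology, with applications to Sobolev and Poincar\'e inequalities}, Selecta Math., 2 (1996), pp.~155--295.

\bibitem{sverak} V. \v Sver\'ak, \emph{On optimal shape design}, J. Math. Pures Appl., 72 (1993), pp.~537--551.

\bibitem{vaisala} J. V\"ais\"al\"a, \emph{Metric duality in Euclidean spaces}, Math. Scand., 80 (1997), pp.~249--288.

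\bibitem{widman} K.-O. Widman, \emph{H\"older continuity of solutions of elliptic systems}, Manuscripta Math., 5 (1971), pp.~299--308.

\end{thebibliography}

\end{document}
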